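# A FINITE-SAMPLE CONVOLUTION THEOREM FOR ESTIMATORS OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

For an i.i.d. sample of size $n$ from a continuous cdf on $[0,1]$, the normalized error distribution of any $C[0,1]$-valued estimator is shown to lie within bounded Lipschitz distance $\varepsilon+C\{R^{-1}(\log R)^{1/2}+Rn^{-1/2}\}$ of a distribution having the Brownian bridge as a convolution factor. Here $R\ge2$, and $\varepsilon$ is the largest change of the error distribution over a Hellinger ball of radius $Rn^{-1/2}$. Beran's convolution theorem is a limiting case. The power $R^{-1}$ cannot be improved, even if $\varepsilon$ is replaced by an arbitrarily small power of itself. Among estimators obeying the same Hellinger–Lipschitz bound as the sample cdf, the worst distance from a convolution has order $n^{-1/4}$. This order is exact in the $L_p$ norms, $2\le p<\infty$, and correct to within a factor $(\log n)^{1/4}$ in the sup-norm.

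*Key words and phrases.* Distribution function, convolution theorem, approximate regularity, stability, rate of convergence.

## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are independent with a common continuous cdf $F$ on $[0,1]$. Write $\tilde F_n$ for the usual piecewise linear version of the sample cdf. It depends only on the order statistics and differs from the sample cdf by at most $1/n$. The error $n^{1/2}(\tilde F_n-F)$ converges in law to the Brownian bridge $B$ with covariance $F(s\wedge t)-F(s)F(t)$, whose distribution on $C[0,1]$ will be called $\mathscr D_B$.

Beran (1977) proved that if the error distribution of an estimator has the same limit along all Hellinger differentiable sequences of local alternatives, then this limit has the form $\mathscr D_B*\mathscr D_1$. Both the hypothesis and the conclusion concern limits. We ask what remains true at a given sample size: if the error distribution changes little near $F$, how close must it be to such a convolution?

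The estimator $\tilde F_n$ suggests a misleading answer. Its error distribution changes by $O(H+n^{-1/2}\log n)$ when $F$ is moved a Hellinger distance $H$, and it lies within $O(n^{-1/2}\log n)$ of $\mathscr D_B$. One might expect every comparably stable estimator to be within about $n^{-1/2}$ of a convolution. The correct power turns out to be $n^{-1/4}$.

The theorems of Hájek (1970) and Beran have been extended to general infinite-dimensional parameters by Millar (1985) and van der Vaart and Wellner (1996, Chapter 3.11), and to other limit experiments by Janssen and Ostrovski (2013). These are limit theorems without error bounds. Hirukawa, Taniguchi and Hallin (2026) give a second-order extension for parametric models. The spread inequality of Klaassen (1989) holds in finite samples, but it compares quantiles of real-valued estimators and does not produce a convolution factor.

The theorem in Section 2 bounds the distance to a convolution for the whole error process, at each sample size and for every estimator. It contains Beran's theorem, and it shows that the power of the radius in the bound is optimal. To my knowledge, neither the bound nor its optimality has appeared before.

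## 2. The main result.

Fix $F$ and $n\ge2$. The letter $G$ denotes a continuous cdf on $[0,1]$. If $f,g$ are densities of $F,G$ with respect to a measure $\mu$, put
$$H(G)=\Big[\int(g^{1/2}-f^{1/2})^2\,d\mu\Big]^{1/2}.$$
Then $\|G-F\|_\infty\le\frac12\int|g-f|\,d\mu\le H(G)$.

Fix also $p\in[2,\infty]$. Let $\|\cdot\|$ be the $L_p(dF)$ norm if $p<\infty$, and the sup-norm on $[0,1]$ if $p=\infty$. The latter is Beran's setting. Put
$$\lambda(t)=[\min(p,\log t)]^{1/2},\qquad r_n=n^{-1/2}\log^2n .$$
A *test function* is a function $\varphi$ on $C[0,1]$ with $|\varphi|\le1$ and $|\varphi(y)-\varphi(y')|\le\|y-y'\|$. The distance $d(P,Q)$ is the supremum of $|\int\varphi\,d(P-Q)|$ over test functions. For $p=\infty$ it metrizes weak convergence in $C[0,1]$.

An estimator $\hat F_n$ is any measurable function of the sample with values in $C[0,1]$. Let $\mathscr D_n(G)$ be the distribution of $n^{1/2}(\hat F_n-G)$ when the sample is drawn from $G$.

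**DEFINITION.** The *irregularity* of $\hat F_n$ at radius $R$ and its *convolution defect* are
$$\varepsilon_n(R)=\sup_{H(G)\le Rn^{-1/2}}d(\mathscr D_n(G),\mathscr D_n(F)),\qquad \Delta_n=\inf_{\mathscr D_1}d(\mathscr D_n(F),\mathscr D_B*\mathscr D_1),$$
where $\mathscr D_1$ ranges over all distributions on $C[0,1]$.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $F$, $p$, $n$, $R$ or $k$.

**THEOREM.** (a) *For every $R\ge2$ there is a prior $\pi$ on $\{G:H(G)\le Rn^{-1/2}\}$ such that every estimator satisfies*
$$\inf_{\mathscr D_1}d\Big(\int\mathscr D_n(G)\,\pi(dG),\ \mathscr D_B*\mathscr D_1\Big)\le C\Big[\frac{\lambda(R)}R+\frac R{n^{1/2}}\Big].\tag{2.1}$$
*Under $\pi$, the density $dG/dF$ is constant on each cell of a finite partition depending only on $F$ and $R$. In particular, every estimator satisfies*
$$\Delta_n\le\varepsilon_n(R)+C\Big[\frac{\lambda(R)}R+\frac R{n^{1/2}}\Big].\tag{2.2}$$

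(b) *If $0<\varepsilon\le\frac12$ and $\varepsilon_n(1)\le\varepsilon$, then*
$$\Delta_n\le C\big[(\log(1/\varepsilon))^{-1/5}+n^{-1/4}\lambda(n)^{1/2}\big].\tag{2.3}$$

(c) *Let $0<\eta<\frac12$ and $A>0$. There are constants $c,C,k_0$, depending only on $\eta$ and $A$, with the following property. Whenever $k$ is a power of $2$ and $k_0\le k\le n^{1/2}\log n$, some estimator has*
$$\Delta_n\ge ck^{-1/2},\tag{2.4}$$
*although*
$$d(\mathscr D_n(G),\mathscr D_n(F))\le C\big[\{1+n^{1/2}\lambda(k)/k\}H(G)+r_n\big]\quad\text{for all }G,\tag{2.5}$$
$$d(\mathscr D_n(G),\mathscr D_n(F))\le C\big[k^{-A}+H(G)+r_n\big]\quad\text{if }n^{1/2}H(G)\le k^{1/2-\eta}.\tag{2.6}$$

The proof is at the end of the paper. We first draw some consequences.

Beran's theorem follows from (2.1) with $p=\infty$. Let $\hat F_n$ be regular in his sense, with limit $\mathscr D$, and fix $R$. For $G$ in the support of $\pi$, the functions $n^{1/2}(g^{1/2}-f^{1/2})$ lie in a bounded subset of a fixed finite-dimensional space. By compactness and regularity, $\mathscr D_n(G)\to\mathscr D$ uniformly over these $G$. Thus $\mathscr D$ is within $C\lambda(R)/R$ of the set of convolutions $\mathscr D_B*\mathscr D_1$, for every $R$. This set is weakly closed, since tightness of a sequence of such convolutions implies tightness of the second factors. Hence it contains $\mathscr D$.

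The same inequality gives a risk bound without any regularity. Let the loss $\ell$ be a test function with convex symmetric sublevel sets. By Anderson's inequality and (2.1),
$$\sup_{H(G)\le Rn^{-1/2}}E_G\,\ell\{n^{1/2}(\hat F_n-G)\}\ge E\ell(B)-C[\lambda(R)/R+Rn^{-1/2}].$$
For such losses this is a finite-sample form of the minimax bounds of Dvoretzky, Kiefer and Wolfowitz (1956) and Millar (1979).

Part (c) shows that the term $\lambda(R)/R$ in (2.2) is essentially the right one. Let $k$ be the least power of $2$ above $M\lambda(R)^2R^2$, where $M$ is a large absolute constant. For large $R$, and then large $n$, (2.4) and (2.5) give
$$\Delta_n-\varepsilon_n(R)\ge \frac{c}{\lambda(R)R}.$$
Nor does it help to weaken the dependence on the irregularity. For no $\alpha,\beta>0$ does an inequality
$$\Delta_n\le C[\varepsilon_n(R)^\alpha+R^{-1-\beta}]+o(1),\qquad n\to\infty,$$
hold for all $R\ge 2$ and all estimators. To see this, choose $\eta$ and $A$ with $(\frac12-\eta)(1+\beta)>\frac12$ and $A\alpha>\frac12$, and compare (2.4) with (2.6) at $R=k^{1/2-\eta}$. The same estimators show that the logarithmic term in (2.3) cannot be replaced by any positive power of $\varepsilon$.

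Finally, let $\mathscr E_n(K)$ be the class of estimators such that
$$d(\mathscr D_n(G),\mathscr D_n(F))\le K[H(G)+r_n]\quad\text{for all }G.$$
By Lemma 2 below, it contains $\tilde F_n$ once $K$ exceeds an absolute constant.

**COROLLARY.** *For $K$ and $n$ larger than absolute constants,*
$$c\,n^{-1/4}\lambda(n)^{-1/2}\le\sup_{\hat F_n\in\mathscr E_n(K)}\Delta_n\le CK\,n^{-1/4}\lambda(n)^{1/2}.$$

The upper bound is (2.2) with $R=n^{1/4}\lambda(n)^{1/2}$. The lower bound is (2.4)–(2.5) with $n^{1/2}\lambda(n)\le k<2n^{1/2}\lambda(n)$.

For fixed $p<\infty$ and $K$, the order is therefore exactly $n^{-1/4}$. For $p=\infty$ the power of $\log n$ is not determined here. I also do not claim that the logarithmic modulus in (2.3) is optimal, or that (2.2) is sharp when $R$ is much larger than $n^{1/4}$.

The proof rests on three lemmas. We shall repeatedly use the following fact. Let $y_1,\dots,y_k\in C[0,1]$ be bounded by $1$, with at most one of them nonzero at each point. If the variables $\xi_a$ satisfy $Ee^{t\xi_a}\le e^{\tau^2t^2/2}$ for all real $t$, then
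$$E\Big\|\sum_a\xi_ay_a\Big\|\le C\tau\lambda(2k).\tag{2.7}$$
Indeed, the left side is at most $E\max_a|\xi_a|\le C\tau(\log 2k)^{1/2}$. For $p<\infty$ it is also at most $\max_a(E|\xi_a|^p)^{1/p}\le C\tau p^{1/2}$.

**LEMMA 1.** *Let $4\le R\le n^{1/2}$, and let $k=2^m$ satisfy $5k\le R^2<10k$. There is a random cdf $G=\Gamma\circ F$, with $\Gamma$ linear on each dyadic interval of length $1/k$, such that*
$$P[H(G)>Rn^{-1/2}]\le C/R\tag{2.8}$$
*and the following holds. Given $G$, draw the sample from $G$. Then there are a $C[0,1]$-valued statistic $\bar G$ and, on an enlarged probability space, a process $B$ with law $\mathscr D_B$ that is independent of the sample, for which*
$$E\|n^{1/2}(G-\bar G)-B\|\le C[\lambda(R)/R+Rn^{-1/2}].\tag{2.9}$$

**PROOF.** For $0\le l<m$ put
$$\nu_l=n2^{-l},\qquad s_l^2=2^{l/3}k^{2/3}/n,\qquad a_l=1/(2s_l^2).$$
Then $\nu_ls_l^2=(k2^{-l})^{2/3}\ge1$ and $\sum_{i<l}s_i^2\le4s_l^2\le1$.

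In what follows, $I$ is a dyadic interval and $2^{-l}$ is its length. For $l<m$ take independent variables $\theta_I$ with densities proportional to $(1-\theta^2)^{a_l-1}$ on $(-1,1)$. Let $\Gamma$ give the fractions $(1+\theta_I)/2$ and $(1-\theta_I)/2$ of the mass $\Gamma(I)$ to the left and right halves of $I$. If $\Lambda_I$ is the tent function on $I$ of height $\frac12$, then
$$\Gamma(u)=u+\sum_{l<m}\sum_I\Gamma(I)\theta_I\Lambda_I(u).$$

Squared Hellinger distance is at most Kullback–Leibler divergence, so
$$nH(G)^2\le-n\int_0^1\log\Gamma'(u)\,du=\sum_{l<m}\sum_I(k2^{-l})^{2/3}E_I,\qquad E_I=-a_l\log(1-\theta_I^2).$$
The variable $1-\theta_I^2$ is Beta$(a_l,\frac12)$, which is stochastically larger than Beta$(a_l,1)$. Hence $E_I$ is stochastically smaller than a standard exponential variable. The sum therefore has mean at most $4k$ and variance at most $10k^{4/3}$. It exceeds $5k$ with probability at most $10k^{-2/3}$, which proves (2.8).

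Let $N_I,N_I',N_I''$ count the values $F(X_i)$ in $I$ and in its left and right halves. Put $M_I=N_I+2a_l$. Given the sample, the $\theta_I$ are independent, with densities proportional to
$$(1+\theta)^{a_l+N_I'-1}(1-\theta)^{a_l+N_I''-1}$$
and means $\bar\theta_I=(N_I'-N_I'')/M_I$. Let $Z_I$ be the increasing transform of $\theta_I$ that is conditionally standard normal. The $Z_I$ are independent of each other and of the sample. Adjoin further independent standard normal variables $Z_I$ for $l\ge m$, and set
$$B=\sum_{l\ge0}\sum_I2^{-l/2}Z_I\,\Lambda_I\circ F,\qquad \bar G=F+\sum_{l<m}\sum_I\frac{N_I}n\bar\theta_I\,\Lambda_I\circ F .$$
By Lévy's construction, $B$ has law $\mathscr D_B$.

We use Proposition 3.1 of Ledoux, Nourdin and Peccati (2015). It states that if $Y$ is centered and $E[Y\psi(Y)]=E[\tau(Y)\psi'(Y)]$ for smooth $\psi$, then the squared quadratic Wasserstein distance from the law of $Y$ to $N(0,1)$ is at most $E(\tau(Y)-1)^2$. Conditionally on the sample, integration by parts gives this identity for $Y=M_I^{1/2}(\theta_I-\bar\theta_I)$, with $\tau=1-\theta_I^2$. The increasing coupling is optimal on the line, so
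$$E\big[\{M_I^{1/2}(\theta_I-\bar\theta_I)-Z_I\}^2\mid X_1,\dots,X_n\big]\le E[\theta_I^4\mid X_1,\dots,X_n].\tag{2.10}$$

Put $q_l(N)=N(N+2a_l)^{-1/2}$. For $l<m$, the coefficient of $\Lambda_I\circ F$ in $n^{1/2}(G-\bar G)-B$ is the sum of
$$\begin{aligned}
D_{I1}&=n^{-1/2}\{n\Gamma(I)-N_I\}\theta_I,\\
D_{I2}&=n^{-1/2}N_I\{\theta_I-\bar\theta_I-M_I^{-1/2}Z_I\},\\
D_{I3}&=n^{-1/2}\{q_l(N_I)-q_l(\nu_l)\}Z_I,\\
D_{I4}&=\{n^{-1/2}q_l(\nu_l)-2^{-l/2}\}Z_I .
\end{aligned}$$
Unconditionally, $\theta_I$ is independent of $(\Gamma(I),N_I)$, and $E\theta_I^2\le s_l^2$. Hence $ED_{I1}^2\le2^{-l}s_l^2$. By (2.10),
$$ED_{I2}^2\le n^{-1}E(N_I\theta_I^2)\le2^{-l}s_l^2.$$
The variable $2^l\Gamma(I)$ is a product of independent factors $1\pm\theta_J$. It has mean $1$ and variance at most $\exp(4s_l^2)-1\le8s_l^2$. Thus $EN_I=\nu_l$ and $\operatorname{Var}N_I\le9\nu_l^2s_l^2$. Since
$$|q_l(N)-q_l(\nu)|\le2|N^{1/2}-\nu^{1/2}|\le2\nu^{-1/2}|N-\nu|,$$
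we obtain $ED_{I3}^2\le36\cdot2^{-l}s_l^2$.

Bound the maximum over the $2^l$ intervals of level $l$ by the root of the sum of squares. The first three terms then contribute at most $C\sum_{l<m}s_l\le CRn^{-1/2}$ to (2.9).

The multiplier of $Z_I$ in $D_{I4}$ has modulus at most $2^{-l/2}(2a_l/\nu_l)=2^{l/6}k^{-2/3}$. By (2.7), these terms and the levels $l\ge m$ together contribute at most
$$C\sum_{l<m}2^{l/6}k^{-2/3}\lambda(2^{l+1})+C\sum_{l\ge m}2^{-l/2}\lambda(2^{l+1})\le C\lambda(R)/R .\qquad\square$$

**LEMMA 2.** *Given $G$, take $\mu$ to be the sum of the measures induced by $F$ and $G$. Let $\omega$ be Gaussian white noise with intensity $\mu$, and put*
$$B_G(t)=\int\{1_{[0,t]}-G(t)\}g^{1/2}\,d\omega,\qquad B(t)=\int\{1_{[0,t]}-F(t)\}f^{1/2}\,d\omega .$$
*A sample from $G$ can be constructed jointly with $\omega$ so that $Y_n=n^{1/2}(\tilde F_n-G)$ satisfies*
$$E\|Y_n-B_G\|_\infty\le Cn^{-1/2}\log n,\qquad E\|B_G-B\|_\infty\le4H(G).$$

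**PROOF.** Komlós, Major and Tusnády (1975) couple the uniform empirical process with a Brownian bridge so that their sup-distance exceeds $n^{-1/2}(C\log n+t)$ with probability at most $Ce^{-ct}$. Compose with $G$, and then draw $\omega$ from its conditional law given $B_G$. This gives the first bound.

For the second, let $M(t)=\int_{[0,t]}(g^{1/2}-f^{1/2})\,d\omega$. Then
$$B_G-B=M-M(1)G-(G-F)\int f^{1/2}\,d\omega.$$
Doob's inequality gives $E\|M\|_\infty\le2H(G)$, and each of the other two terms contributes at most $H(G)$. $\square$

The next lemma provides an estimator of a normal mean that is equivariant to any prescribed order at one point, yet has no standard normal factor there. Let $Z$ be standard normal, with density $\gamma$, and let $U$ be an independent uniform variable on $(0,1)$.

**LEMMA 3.** *For each integer $j\ge0$ there is a function $w(x,u)$ with*
$$|w|\le1,\qquad Ew(x,U)=0,\qquad|w(x,u)-w(x',u)|\le C_j|x-x'|,$$
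*such that the law $Q_t$ of $Z+w(Z+t,U)$ satisfies*
$$\|Q_t-Q_0\|_{TV}\le C_j|t|^{j+1}\quad\text{for all real }t.\tag{2.11}$$
*Moreover, some bounded Lipschitz function $\varphi_0$ on the line satisfies*
$$\int\varphi_0\,dQ_0>0,\qquad E\varphi_0(Z+y)\le0\quad\text{for all real }y.\tag{2.12}$$

**PROOF.** Let $\rho$ be the second derivative of a nonzero function in $C_c^\infty(-\frac12,\frac12)$. Define the Hermite polynomials by $e^{tx-t^2/2}=\sum_iP_i(x)t^i/i!$. By linear independence there are $\beta_0,\dots,\beta_j\in C_c^\infty(-\frac12,\frac12)$ with $\int\beta_iP_l\,dx=\delta_{il}$ for $i,l\le j$. Put
$$b(v\mid x)=\tfrac12\,1_{[-1,1]}(v)+\frac\kappa{\gamma(x)}\sum_{i=0}^j(-1)^i\beta_i(x)\rho^{(i)}(x+v).$$
The second term is smooth and has compact support in $\{|x|<\frac12,\ |v|<1\}$. Its integrals against $dv$ and $v\,dv$ vanish. So, for small $\kappa>0$, $b(\cdot\mid x)$ is a probability density with mean zero that is at least $\frac14$ on $[-1,1]$. Let $w(x,\cdot)$ be its quantile function. The corresponding cdf has a bounded derivative in $x$, so $w$ is Lipschitz in $x$, uniformly in $u$.

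Let $q$ be the convolution of $\gamma$ with the uniform density on $[-1,1]$. The density of $Q_t$ at $y$ is
$$\int\gamma(x-t)\,b(y+t-x\mid x)\,dx=q(y)+\kappa\sum_{i=0}^j(-1)^i\rho^{(i)}(y+t)\int e^{tx-t^2/2}\beta_i(x)\,dx .$$
For $|t|\le1$ the last integral is $t^i/i!+O(|t|^{j+1})$. By Taylor's formula about $y+t$, the density equals $q(y)+\kappa\rho(y)+O(|t|^{j+1})$. The remainder is uniform in $y$ and vanishes for $|y|>\frac32$. This proves (2.11), which is trivial for $|t|>1$.

Every convolution of $N(0,1)$ with a probability measure has a real analytic density. The continuous density $q+\kappa\rho$ of $Q_0$ is not analytic, because $q$ is analytic and $\rho$ is nonzero with compact support. These convolutions form a convex, weakly closed set of probability measures, and the bounded Lipschitz functions generate the weak topology. By the Hahn–Banach theorem, one such function strictly separates $Q_0$ from the set. Subtracting a constant from it gives (2.12). $\square$

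**PROOF OF THE THEOREM.** *Part* (a). Since $d\le2$, we may assume $4\le R\le n^{1/2}$; otherwise the point mass at $F$ will do. In the setting of Lemma 1,
$$n^{1/2}(\hat F_n-G)=n^{1/2}(\hat F_n-\bar G)-B-\{n^{1/2}(G-\bar G)-B\}.$$
The first term on the right is a function of the sample. It is therefore independent of $-B$, which has law $\mathscr D_B$. The last term is controlled by (2.9).

Let $\pi$ be the law of $G$ conditioned on $H(G)\le Rn^{-1/2}$. (If $R$ is below an absolute constant we may again use the point mass at $F$.) By (2.8), conditioning changes the mixture by at most $C/R$ in the distance $d$. This proves (2.1). The mixture is within $\varepsilon_n(R)$ of $\mathscr D_n(F)$, which gives (2.2).

*Part* (b). We show that, for $R\ge2$,
$$\varepsilon_n(R)\le C/R+\varepsilon_n(1)\exp(CR^4\log R).\tag{2.13}$$
Let $H(G)\le Rn^{-1/2}$ and $v=n^{1/2}(G-F)$, so that $\|v\|\le R$. For a test function $\varphi$, the function $\bar\varphi(y)=E\varphi(y+R^{-2}Zv)$ is again a test function, and $|\bar\varphi-\varphi|\le1/R$.

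For $0\le z\le1$ let $G_z=F+z(G-F)$ and $u(z)=\int\bar\varphi\,d\mathscr D_n(G_z)$. Convexity gives $H(G_z)^2\le zH(G)^2$. Hence $|u(z)-u(0)|\le\varepsilon_n(1)$ on $[0,R^{-2}]$. With $T=n^{1/2}(\hat F_n-F)$,
$$u(z)=\iint\varphi(T+sv)\,R^2\gamma(R^2(s+z))\prod_{i=1}^n\{f+z(g-f)\}(x_i)\,ds\,d\mu^n ,$$
and this formula defines an entire function of $z$.

For complex $\zeta$ we have $|1+\zeta|\le1+\operatorname{Re}\zeta+\min(|\zeta|^2/2,2|\zeta|)$. Treating the sets $\{g\le4f\}$ and $\{g>4f\}$ separately, we get
$$\int|f+z(g-f)|\,d\mu\le1+CH(G)^2\qquad(|z|\le4).$$
The Gaussian kernel has $L_1$ norm $\exp\{R^4(\operatorname{Im}z)^2/2\}$. Therefore $|u(z)|\le\exp(CR^4)$ for $|z|\le4$.

Interpolate $u-u(0)$ by a polynomial at $N+1$ equally spaced points running from $0$ to $R^{-2}$. By Lagrange's formula, the value of this polynomial at $1$ has modulus at most
$$\varepsilon_n(1)(2NR^2)^N/N!\le\varepsilon_n(1)(2eR^2)^N .$$
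By Hermite's remainder formula on the circle $|z|=4$, the interpolation error at $1$ is at most $3^{-N}\exp(CR^4)$. Taking $N$ to be a sufficiently large multiple of $\lceil R^4\rceil$ proves (2.13).

In (2.3) we may assume that $\varepsilon$ is small and $n$ is large. It then follows from (2.2) and (2.13) with
$$R=\min\{(\log(1/\varepsilon))^{2/9},\ n^{1/4}\lambda(n)^{1/2}\}.$$

*Part* (c). The estimator will apply Lemma 3 to $k$ high-frequency coefficients of the empirical process, after a random rotation. The rotation makes any given local alternative small in each coordinate. A code for the rotation is written into the estimate, so that a test function can undo it. We use auxiliary randomness at first and remove it at the end.

Fix $j$ with $\eta(j+1)\ge A+1$, and take $w$ and $\varphi_0$ from Lemma 3. Constants may now depend on $\eta$ and $A$. Taking $k_0$ large forces $n$ to be large as well.

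*Coordinates.* For $1\le a\le k$ let
$$\psi_a(u)=(2k)^{1/2}\sin(2\pi ku),\qquad\psi_a^*(u)=(2k)^{1/2}\sin(4\pi ku)$$
on $[(a-1)/k,a/k]$, and let both functions vanish elsewhere. These $2k$ functions are Lipschitz, orthonormal in $L_2[0,1]$, and have mean zero. Put
$$e_a(t)=\int_0^{F(t)}\psi_a(u)\,du,\qquad x_a(y)=-\int\psi_a'(F(t))\,y(t)\,dF(t),$$
and define $e_a^*,x_a^*$ in the same way from $\psi_a^*$. The functionals $x_a,x_a^*$ are biorthogonal to the functions $e_a,e_a^*$. We have $|e_a|\le k^{-1/2}$, and at most one $e_a$ is nonzero at each point. Writing $|\cdot|$ also for the Euclidean norm,
$$|x(y)|+|x^*(y)|\le Ck\|y\|_{L_2(dF)}\le Ck\|y\|.\tag{2.14}$$
The variables $x_a(B),x_a^*(B)$ are independent and standard normal. Since $E[B(t)x_a(B)]=e_a(t)$, the process $B^\perp=B-\sum_ax_a(B)e_a$ is independent of $x(B)$.

*The estimator.* Let $W$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, which exists because $k$ is a power of $2$. For $\sigma\in\{-1,1\}^k$ let $O_\sigma=W\operatorname{diag}(\sigma)$.

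Choose points $z(\sigma)\in[-25,25]^k$ at mutual distances at least $6k^{1/2}$. A ball of that radius has volume at most $\{6(2\pi e)^{1/2}\}^k\le25^k$, so a maximal separated subset of the cube has at least the required $2^k$ points.

Take $\sigma$ uniform on $\{-1,1\}^k$ and $U_1,\dots,U_k$ uniform on $(0,1)$, independent of each other and of everything else. For $\xi\in\mathbb R^k$ define
$$V(\xi)=O_\sigma^{\mathsf T}\big(w((O_\sigma\xi)_i,U_i)\big)_{i\le k},\qquad J(\xi)=\sum_aV_a(\xi)e_a+\sum_az_a(\sigma)e_a^* .$$
Let $[\xi]$ denote $\xi$ with each coordinate truncated at $\pm L$, where $L=(n/k)^{1/2}$. The estimator is
$$\hat F_n=\tilde F_n+n^{-1/2}J\big([x(n^{1/2}(\tilde F_n-F))]\big).\tag{2.15}$$

Given $\sigma$, the difference $V_a(\xi)-V_a(\xi')$ is a sum of independent centered terms, the $i$th being bounded by $Ck^{-1/2}|(O_\sigma(\xi-\xi'))_i|$. Hoeffding's lemma and (2.7) give
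$$E\|J(\xi)-J(\xi')\|\le C\lambda(k)k^{-1}|\xi-\xi'|.\tag{2.16}$$

*Gaussian approximation.* Fix $G$, write $H=H(G)$, and let $h=x(n^{1/2}(G-F))$. Integration by parts gives $h_a=n^{1/2}\int\psi_a(F)(g-f)\,d\mu$. The error of (2.15) under $G$ is $Y_n+J([x(Y_n)+h])$.

In the coupling of Lemma 2,
$$x_a(B_G)-x_a(B)=\int\psi_a(F)(g^{1/2}-f^{1/2})\,d\omega-n^{-1/2}h_a\int g^{1/2}\,d\omega .$$
We have $\sum_a\psi_a^2\le2k$ and $n^{-1/2}\sum_a|h_a|\le2(2k)^{1/2}H$. Hence $E|x(B_G)-x(B)|\le Ck^{1/2}H$. By (2.14), $E|x(Y_n)-x(B_G)|\le Ckn^{-1/2}\log n$. Truncation is a contraction, so Lemma 2 and (2.16) yield
$$d(\mathscr D_n(G),\mathscr L(\bar S_h))\le C(H+r_n),\qquad\bar S_h=B+J([x(B)+h]).\tag{2.17}$$
Let $S_h=B+J(x(B)+h)$ be the same process without truncation.

*Proof of* (2.5). The identity $g-f=2f^{1/2}(g^{1/2}-f^{1/2})+(g^{1/2}-f^{1/2})^2$ splits $h$ as $h'+h''$, where
$$|h'|\le2n^{1/2}H,\qquad\sum_a|h_a''|\le(2kn)^{1/2}H^2.\tag{2.18}$$
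The first bound is Bessel's inequality. It follows that
$$\sum_a\min(|h_a|,2L)^2\le2|h'|^2+4L\sum_a|h_a''|\le CnH^2 .$$
Therefore $|[x(B)+h]-[x(B)]|\le Cn^{1/2}H$. Also $E|[x(B)]-x(B)|\le C/n$, because $L^2\ge n^{1/2}/\log n$. From (2.16) and (2.17),
$$d(\mathscr D_n(G),\mathscr L(S_0))\le C[\{1+n^{1/2}\lambda(k)/k\}H+r_n].\tag{2.19}$$
Applying this to $G$ and to $F$ proves (2.5).

*Proof of* (2.6). Let $n^{1/2}H\le R=k^{1/2-\eta}$. The ratio $R/L=k^{1-\eta}n^{-1/2}$ is small for large $n$, so (2.18) gives $|h|\le3R\le L/2$. Hence $P(\bar S_h\ne S_h)\le C/n$. Now
$$S_h=B^\perp+\sum_az_a(\sigma)e_a^*+\sum_a(O_\sigma^{\mathsf T}T)_a\,e_a,\tag{2.20}$$
where
$$T_i=Z_i+w(Z_i+(O_\sigma h)_i,U_i),\qquad Z_i=(O_\sigma x(B))_i.$$
Given $\sigma$, the $T_i$ are independent of each other and of $B^\perp$, and $T_i$ has law $Q_{(O_\sigma h)_i}$. By (2.11) and Khinchine's inequality,
$$\|\mathscr L(S_h)-\mathscr L(S_0)\|_{TV}\le C\sum_iE|(O_\sigma h)_i|^{j+1}\le Ck\,(k^{-1/2}|h|)^{j+1}\le Ck^{-A}.$$
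Together with (2.17), and with (2.19) for $G=F$, this proves (2.6).

*Proof of* (2.4). For $s\in\{-1,1\}^k$ and $y\in C[0,1]$ put
$$\chi_s(y)=\min\big\{1,\ (3-k^{-1/2}|x^*(y)-z(s)|)^+\big\},$$
$$\Phi(y)=\sum_s\chi_s(y)\,\frac1k\sum_{i=1}^k\varphi_0\big((O_sx(y))_i\big).$$
At most one $\chi_s$ is nonzero at any $y$. Each term of the outer sum is bounded by $C$ and is $Ck^{-1/2}$-Lipschitz as a function of $(x(y),x^*(y))$. By (2.14), $ck^{-1/2}\Phi$ is a test function.

For fixed $y$, the vectors $x(B+y)$ and $x^*(B+y)$ are independent, and every coordinate of $O_sx(B+y)$ is normal with variance $1$. Since $\chi_s\ge0$, (2.12) gives $E\Phi(B+y)\le0$. Thus
$$\int\Phi\,d(\mathscr D_B*\mathscr D_1)\le0\quad\text{for every }\mathscr D_1 .$$

On the other hand, $x^*(S_0)=x^*(B)+z(\sigma)$, and $|x^*(B)|\le2k^{1/2}$ with probability at least $1-1/k$. On that event, (2.20) shows that $\Phi(S_0)=k^{-1}\sum_i\varphi_0(T_i)$, where each $T_i$ has law $Q_0$. Hence, for large $k$,
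$$E\Phi(S_0)\ge\int\varphi_0\,dQ_0-C/k\ge c.$$
So $\mathscr L(S_0)$ is at distance at least $ck^{-1/2}$ from every $\mathscr D_B*\mathscr D_1$. By (2.19) it is within $Cr_n$ of $\mathscr D_n(F)$. Since $k^{1/2}r_n\to0$ uniformly in the permitted range of $k$, (2.4) follows.

*Removal of the randomization.* Each $V_a$ is bounded by $k^{1/2}$. Round it to a multiple of $1/n$. This changes $J$ by at most $1/n$ in sup-norm and leaves at most $n^{2k}\le n!/n$ possible values of $J$. Their conditional probabilities, given the sample, depend only on the order statistics.

Under every continuous $G$, the rank vector is uniform on $n!$ points and independent of the order statistics. Use it as a discrete uniform variable to select a value of $J$ by inversion of the conditional cdf. Each conditional probability is then reproduced to within $1/n!$. The resulting estimator is a function of the sample alone, and every $\mathscr D_n(G)$ has changed by at most $C/n$. Thus (2.4)–(2.6) remain valid. $\square$

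We close with the origins of the methods. Obtaining a convolution factor from a nearly Gaussian posterior is an established idea; see van den Heuvel and Klaassen (1999). The prior in Lemma 1 is a Pólya tree (Ferguson (1974)), and its dyadic quantile coupling is modelled on Komlós, Major and Tusnády (1975). Related Gaussian approximations of posteriors are due to Lo (1987) and Castillo (2017). Part (b) is a quantitative form of the analytic continuation in Beran's proof, which he relates to an argument of Bickel. In part (c), the use of random signs and a Hadamard matrix to flatten a vector is borrowed from Ailon and Chazelle (2009).

## REFERENCES

AILON, N. and CHAZELLE, B. (2009). The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* **39** 302–322.

BERAN, R. (1977). Estimating a distribution function. *Ann. Statist.* **5** 400–404.

CASTILLO, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53** 2074–2102.

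DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

FERGUSON, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2** 615–629.

HÁJEK, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

HIRUKAWA, J., TANIGUCHI, M. and HALLIN, M. (2026). A second-order extension of Hájek's convolution theorem with statistical applications. arXiv:2609.32718.

JANSSEN, A. and OSTROVSKI, V. (2013). The convolution theorem of Hájek and Le Cam – revisited. arXiv:1309.4984.

KLAASSEN, C. A. J. (1989). The asymptotic spread of estimators. *J. Statist. Plann. Inference* **23** 267–285.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

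LEDOUX, M., NOURDIN, I. and PECCATI, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25** 256–306.

LO, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

MILLAR, P. W. (1979). Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. Verw. Gebiete* **48** 233–252.

MILLAR, P. W. (1985). Nonparametric applications of an infinite dimensional convolution theorem. *Z. Wahrsch. Verw. Gebiete* **68** 545–556.

VAN DEN HEUVEL, E. R. and KLAASSEN, C. A. J. (1999). Bayes convolution. *Internat. Statist. Rev.* **67** 287–299.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
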